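# A Moving-Margin Proof, with a Correction, for Adaptive Override Control under Nonovershooting Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lyu, Krstic, Lu, Hong and Xie combined a nonovershooting backstepping controller with four parameter identifiers for strict-feedback systems with constant unknown parameters. Their theorems assert boundedness and asymptotic tracking and, for suitable gains and initialization, an explicit bound on the safety violation. We give one short proof for all four schemes, with violation bounds no larger than the original ones. The idea is that adding a nondecreasing margin to the barrier variables turns the perturbed error system into an unperturbed chain of barrier inequalities. Three of the theorems are obtained as stated. The remaining one, for the $h$-passive identifier, is false as stated: we exhibit a linear second-order plant whose output diverges. We prove its full conclusion when the identifier's Lyapunov matrix is replaced by an explicit diagonal one.

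*Key words:* adaptive nonovershooting control; control barrier function; positive system.

## 1 Introduction

When a reference trajectory marks the edge of a safe operating region, overshooting it is a safety failure. Krstic and Bement [2] prevented overshoot in strict-feedback systems by backstepping into the chain

$$
\dot h_i=-c_ih_i+h_{i+1},\qquad i=1,\dots,n,\qquad h_{n+1}=0,
$$

whose variables keep their sign if they all start with the same one. This chain also underlies control barrier functions (CBFs) of high relative degree [5], and the associated controller can override a nominal input in a safety filter [4].

Unknown parameters perturb the chain. Adaptive CBFs treat constraints of relative degree one [6, 7], and modular designs treat higher relative degree under a matching condition [8, 11]. For unmatched bounded disturbances, see [2, 13]. Lyu et al. [1] handled unmatched parameters by pairing the controller of [2] with the nonlinear damping and the identifiers of [3]. Their Theorems 1–4 concern the $h$-passive, $h$-swapping, $x$-passive and $x$-swapping identifiers, respectively.

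The proof in [1] starts from the variation of constants formula, as does the later analysis in [12]. It estimates three weighted integrals and then runs separate inductions for the upper and lower bounds. Convergence is shown by an $L_2$ cascade argument for each passive scheme and is referred to [3] for the swapping schemes. We know of no shorter proof of these results.

This paper replaces those steps by a single comparison lemma. If the perturbation $d_i$ of the $i$th equation and its damping $s_i$ satisfy $|d_i|\le s_i\delta+\dot\delta$ for a nondecreasing $\delta\ge 0$, then fixed multiples of $\delta$, added to the $h_i$, restore the unperturbed barrier inequalities. Young's inequality supplies $\delta$. The same lemma gives boundedness, both transient bounds and, together with Barbalat's lemma, convergence. No other result from control theory is used.

One statement has to be corrected. Theorem 1 of [1] is false with the matrix $P$ prescribed there (Example 1), so it cannot be proved as printed. We prove all of its conclusions for an explicit diagonal $P$, and for every $P$ that satisfies the inequality on which the proof in [1] relies. Theorems 2–4 of [1] need no change.

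Several ingredients are classical. Comparison for positive systems is standard [14] and is the basis of interval observers [15]. Constant shifts of barrier functions are used in input-to-state safety [9, 10], and Hurwitz Metzler matrices are known to have diagonal Lyapunov functions [16]. The Lyapunov arguments for the identifiers follow [3], and the repeated use of Barbalat's lemma is a familiar device in adaptive control. To our knowledge, the new elements are the growing margin (10), the resulting common proof, and the counterexample.

**Notation.** $|\cdot|$ and $|\cdot|_F$ are the Euclidean and Frobenius norms. Signal norms $\|\cdot\|_\infty$ and $\|\cdot\|_2$ are taken over the interval of existence $[0,t_f)$. Vector inequalities and $z^{\pm}=\max\{\pm z,0\}$ are componentwise. The vector $e_j$ is the $j$th unit vector, and $J$ is the $n\times n$ matrix with ones on the superdiagonal and zeros elsewhere. *Barbalat's lemma* [17, Lemma 8.2] states that if $\phi$ is uniformly continuous on $[0,\infty)$ and $\int_0^t\phi$ has a finite limit as $t\to\infty$, then $\phi(t)\to0$.

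## 2 Problem Statement

The plant is

$$
\dot x_i=x_{i+1}+\varphi_i(x_1,\dots,x_i)^T\theta,\qquad i=1,\dots,n,\qquad x_{n+1}:=u, \tag{1}
$$

with smooth $\varphi_i$ and an unknown constant $\theta\in\mathbb R^p$. The safety constraint is $h_1:=x_1-r\ge0$. The functions $r,\dot r,\dots,r^{(n)}$ are known and bounded, and $r^{(n)}$ is piecewise continuous. For an estimate $\hat\theta$, put $\tilde\theta=\theta-\hat\theta$. Two closed-loop properties are sought.

- **(P1)** From a safe initial state, $h_1(t)\ge-h_1^*$ for all $t\ge0$, where $h_1^*$ is a tunable multiple of $|\tilde\theta(0)|$.
- **(P2)** All signals are globally uniformly bounded, and $h_1(t)\to0$.

Uniform boundedness means that, for fixed plant and design constants, the bounds depend only on bounds for the initial states and for $r,\dots,r^{(n)}$.

## 3 Controller Module Analysis

We recall the controller of [1]. Choose $c_i,\kappa_i,g_i>0$, set $\alpha_0=0$, and define for $i=1,\dots,n$

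$$
\begin{aligned}
h_i&=x_i-\alpha_{i-1}-r^{(i-1)},\qquad
w_i=\varphi_i-\sum_{j<i}\frac{\partial\alpha_{i-1}}{\partial x_j}\varphi_j,\qquad
q_i=-\Big(\frac{\partial\alpha_{i-1}}{\partial\hat\theta}\Big)^T,\\
\beta_i&=-w_i^T\hat\theta+\sum_{k<i}\Big(\frac{\partial\alpha_{i-1}}{\partial x_k}x_{k+1}+\frac{\partial\alpha_{i-1}}{\partial r^{(k-1)}}r^{(k)}\Big),\\
s_i&=c_i+\kappa_i|w_i|^2+g_i|q_i|^2,\qquad \alpha_i=-s_ih_i+\beta_i .
\end{aligned} \tag{2}
$$

The override control is $\bar u=\alpha_n+r^{(n)}$. With $W=[w_1\cdots w_n]$, $Q=[q_1\cdots q_n]$ and $A=J-\operatorname{diag}(s_i)$, differentiating $h_i$ gives

$$
\dot h=Ah+d+e_n(u-\bar u),\qquad d=W^T\tilde\theta+Q^T\dot{\hat\theta}. \tag{3}
$$

The gain condition for safety is

$$
c_ih_i(0)\ge\beta_i(0)+r^{(i)}(0)-x_{i+1}(0),\qquad i=1,\dots,n-1. \tag{4}
$$

This is condition (26) of [1] with its denominator $h_i(0)$ cleared, so it is meaningful also when $h_i(0)=0$. Since $h_{i+1}=s_ih_i-(\beta_i+r^{(i)}-x_{i+1})$, it gives $h_{i+1}(0)\ge(s_i(0)-c_i)h_i(0)$. Hence (4) and $h_1(0)\ge0$ imply $h(0)\ge0$.

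Let $c=\min c_i$, $\kappa=\min\kappa_i$ and $g=\min_{i\ge2}g_i$, with any $g>0$ if $n=1$. As $q_1=0$, every $i$ satisfies $s_i\ge c+\kappa|w_i|^2+g|q_i|^2$. Define

$$
E(t)=e^{(J-cI)t},\qquad \ell_i=\sum_{k=0}^{n-i}c^{-k},\qquad \ell=[\ell_1,\dots,\ell_n]^T,\qquad \ell_{n+1}=0. \tag{5}
$$

The matrix $E(t)$ is nonnegative, bounded, and tends to zero. The entries of its first row are $e^{-ct}t^{i-1}/(i-1)!$.

**Lemma 1 (Moving margin).** *On $[0,t_f)$, let $s_i\ge c$ be continuous, let $z$ be locally absolutely continuous, and let $\delta\ge0$ be nondecreasing and continuously differentiable. Put $z_{n+1}=0$. If, almost everywhere,*

$$
\dot z_i\le-s_iz_i+z_{i+1}+s_i\delta+\dot\delta,\qquad i=1,\dots,n, \tag{6}
$$

*then $z(t)\le E(t)z(0)^++\delta(t)\ell$.*

**Proof.** Let $m=E(t)z(0)^+\ge0$ and $v=m+\delta\ell-z$, with $m_{n+1}=v_{n+1}=0$. Then $v(0)\ge0$. Using $\dot m_i=-cm_i+m_{i+1}$ and $\ell_{i+1}=c(\ell_i-1)$, we get

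$$
\dot v_i+s_iv_i-v_{i+1}\ \ge\ (s_i-c)m_i+(\ell_i-1)\big[\dot\delta+(s_i-c)\delta\big]\ \ge\ 0 .
$$

So $v_{i+1}\ge0$ makes $v_i\exp\int_0^ts_i$ nondecreasing, and therefore $v_i\ge0$. Descend from $v_{n+1}=0$. $\square$

**Lemma 2.** *Let (3) hold on $[0,t_f)$ with $\hat\theta$ continuously differentiable, and suppose that*

$$
\Delta:=\bigg(\frac{\|\tilde\theta\|_\infty^2}{4c\kappa}+\min\Big\{\frac{\|\dot{\hat\theta}\|_2^2}{2g},\ \frac{\|\dot{\hat\theta}\|_\infty^2}{4cg}\Big\}\bigg)^{1/2} \tag{7}
$$

*is finite. If $u=\bar u$, then*

$$
-E(t)h(0)^--\Delta\ell\ \le\ h(t)\ \le\ E(t)h(0)^++\Delta\ell. \tag{8}
$$

*The lower bound requires only $u\ge\bar u$.*

**Proof.** Fix $a>\|\tilde\theta\|_\infty$. For any $\delta>0$, Young's inequality gives

$$
|d_i|\le(s_i-c)\delta+\frac{a^2}{4\kappa\delta}+\frac{|\dot{\hat\theta}|^2}{4g\delta}. \tag{9}
$$

If the minimum in (7) is its first entry, take

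$$
\delta(t)^2=\frac{a^2}{4c\kappa}+\frac1{2g}\int_0^t|\dot{\hat\theta}|^2d\tau . \tag{10}
$$

The middle term of (9) is then at most $c\delta$, and the last term equals $\dot\delta$. Otherwise take the constant $\delta^2=(a^2/\kappa+\|\dot{\hat\theta}\|_\infty^2/g)/(4c)$, for which the last two terms sum to at most $c\delta$.

In both cases $|d_i|\le s_i\delta+\dot\delta$. Thus (6) holds for $z=h$ if $u\le\bar u$, and for $z=-h$ if $u\ge\bar u$. Apply Lemma 1 and let $a\downarrow\|\tilde\theta\|_\infty$. $\square$

**Remark 1.** The margin (10) grows just fast enough to absorb peaks of $\dot{\hat\theta}$, so a square-integrable rate is as easy to treat as a bounded one. Lemma 2 implies the estimates in both parts of [1, Lemma 1].

## 4 Error-observer and Plant-observer Schemes for Parameter Identification

### 4.1 A Common Form

All four identifiers of [1] are built on a model $\dot\xi=\psi+R^T\theta$ with $\xi$, $\psi$ and $R$ available online.

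- The *error-observer* ($h$-) schemes use (3) with $u=\bar u$. Here $\xi=h$, $R=W$ and $\psi=Ah-W^T\hat\theta+Q^T\dot{\hat\theta}$.
- The *plant-observer* ($x$-) schemes use (1). Here $\xi=x$, $R=F:=[\varphi_1\cdots\varphi_n]$ and $\psi=[x_2,\dots,x_n,u]^T$.

Each scheme has a filter matrix $M$. Let $A_0=J-\operatorname{diag}(c_i)$, let $P_L>0$ solve $A_0^TP_L+P_LA_0=-I$, and let $P_d=\operatorname{diag}(\pi_i)$ with $\pi_i=c^{-2(i-1)}$.

| Scheme | $M$ | $P$ | $\sigma$ |
|---|---|---|---|
| $h$-passive | $A-\sigma W^TWP$ | $P_d$ | any $\sigma>0$ |
| $h$-swapping | $A$ | $P_d$ | $(\sum_i\pi_i/\kappa_i)^{-1}$ |
| $x$-passive, $x$-swapping | $A_0-\sigma F^TFP$ | $P_L$ | any $\sigma>0$ |

The only departure from [1] is in the first row, where [1] takes $P=P_L$. In the second row, $P$ and $\sigma$ serve only the analysis. In every row there is a constant $\mu>0$ such that

$$
2z^TPMz\le-\mu|z|^2-2\sigma|RPz|^2\qquad\text{for all }z\in\mathbb R^n. \tag{11}
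$$

For the last row this is an identity with $\mu=1$. For the other two, put $\zeta_i=c^{1-i}z_i$. Then

$$
2z^TP_dAz\le-c\Big[\zeta_1^2+\sum_{i<n}(\zeta_i-\zeta_{i+1})^2+\zeta_n^2\Big]-2\sum_i\kappa_i\pi_i|w_i|^2z_i^2 .
$$

The bracket is positive definite in $z$, which settles the first row. The second row follows because $|WP_dz|^2\le(\sum_i\pi_i/\kappa_i)\sum_i\kappa_i\pi_i|w_i|^2z_i^2$ by the Cauchy–Schwarz inequality.

Throughout, $\Gamma=\Gamma^T>0$. The bounds in the next two lemmas depend only on the design constants and on bounds for the initial data, and not on $t_f$.

### 4.2 Passive Identifiers

The passive schemes are

$$
\dot{\hat\xi}=-M\epsilon+\psi+R^T\hat\theta,\qquad \epsilon=\xi-\hat\xi,\qquad \dot{\hat\theta}=\Gamma RP\epsilon. \tag{12}
$$

**Lemma 3.** *Under (11), the identifier (12) gives $\tilde\theta,\epsilon\in L_\infty$ and $\epsilon,\dot{\hat\theta}\in L_2$. If $\Gamma=\gamma I$ and $\hat\xi(0)=\xi(0)$, then $\|\tilde\theta\|_\infty\le|\tilde\theta(0)|$ and $\|\dot{\hat\theta}\|_2^2\le\gamma|\tilde\theta(0)|^2/(2\sigma)$.*

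**Proof.** Since $\dot\epsilon=M\epsilon+R^T\tilde\theta$, the function $V=\epsilon^TP\epsilon+\tilde\theta^T\Gamma^{-1}\tilde\theta$ satisfies

$$
\dot V=2\epsilon^TPM\epsilon\le-\mu|\epsilon|^2-2\sigma|\Gamma^{-1}\dot{\hat\theta}|^2 .
$$

Integrate, noting that the stated initialization gives $V(0)=|\tilde\theta(0)|^2/\gamma$. $\square$

### 4.3 Swapping Identifiers

With $\nu\ge0$ and $N=1+\nu|\Omega|_F^2$, the swapping schemes are

$$
\begin{aligned}
\dot\Omega^T&=M\Omega^T+R^T, &\dot\Omega_0&=M(\Omega_0+\xi)-\psi,\\
\epsilon&=\xi+\Omega_0-\Omega^T\hat\theta, &\dot{\hat\theta}&=\Gamma\Omega\epsilon/N.
\end{aligned} \tag{13}
$$

**Lemma 4.** *Under (11), the identifier (13) gives $\tilde\theta,\epsilon,\Omega\in L_\infty$ and $\epsilon,\dot{\hat\theta}\in L_2$. If $\Gamma=\gamma I$, $\nu>0$, $\Omega(0)=0$ and $\Omega_0(0)=-\xi(0)$, then $\|\tilde\theta\|_\infty\le|\tilde\theta(0)|$ and $\|\dot{\hat\theta}\|_\infty\le\gamma|\tilde\theta(0)|/\nu$.*

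**Proof.** The $j$th column $z$ of $\Omega^T$ obeys $\dot z=Mz+R^Te_j$. By (11),

$$
\frac{d}{dt}z^TPz\le-\mu|z|^2-2\sigma|RPz|^2+2|RPz|\le-\mu|z|^2+\frac1{2\sigma},
$$

so $\Omega$ and $N$ are bounded. Next, $\tilde\epsilon:=\epsilon-\Omega^T\tilde\theta=\xi+\Omega_0-\Omega^T\theta$ obeys $\dot{\tilde\epsilon}=M\tilde\epsilon$. Since $N\ge1$, the function $V=\mu^{-1}\tilde\epsilon^TP\tilde\epsilon+\tilde\theta^T\Gamma^{-1}\tilde\theta$ satisfies

$$
\dot V\le-|\tilde\epsilon|^2-2(\epsilon-\tilde\epsilon)^T\epsilon/N\le-|\epsilon|^2/N .
$$

This proves the first assertion. The stated initialization gives $\tilde\epsilon\equiv0$. Hence $|\tilde\theta|$ is nonincreasing, and $|\dot{\hat\theta}|=\gamma|\Omega\Omega^T\tilde\theta|/N\le\gamma|\tilde\theta(0)|/\nu$. $\square$

## 5 Closed-Loop Guarantees

### 5.1 Boundedness, Tracking and Safety

**Theorem 1.** *Consider the plant (1) under the assumptions of Section 2, the control $u=\bar u$, and the identifier (12) or (13) with $M$ and $P$ satisfying (11). This includes the four schemes in the table, where the $h$-passive scheme uses $P=P_d$.*

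*(i) For all initial conditions, all signals are globally uniformly bounded and $h(t)\to0$.*

*(ii) Suppose that $h_1(0)\ge0$, that (4) holds, and that $\Gamma=\gamma I$. For a passive scheme, let $\hat\xi(0)=\xi(0)$. For a swapping scheme, let $\nu>0$, $\Omega(0)=0$ and $\Omega_0(0)=-\xi(0)$. Then, for all $t\ge0$,*

$$
-h_1^*\le h_1(t)\le e^{-ct}\sum_{i=1}^n\frac{t^{i-1}}{(i-1)!}h_i(0)+h_1^*, \tag{14}
$$

*where*

$$
h_1^*=\frac{\ell_1|\tilde\theta(0)|}{2}\times
\begin{cases}
\sqrt{\dfrac1{c\kappa}+\dfrac{\gamma}{\sigma g}} & \text{for a passive scheme},\\[3mm]
\sqrt{\dfrac1{c\kappa}+\dfrac{\gamma^2}{\nu^2cg}} & \text{for a swapping scheme}.
\end{cases} \tag{15}
$$

**Proof.** Set $\Omega=0$ for the passive schemes. In all cases,

$$
\dot\epsilon=R^T\tilde\theta+M\epsilon-\Omega^T\dot{\hat\theta}. \tag{16}
$$

*Boundedness.* The closed-loop vector field is smooth in the state and piecewise continuous in time, so there is a unique maximal solution on some $[0,t_f)$. Lemma 3 or 4 bounds $\tilde\theta$, $\epsilon$, $\Omega$ and $\|\dot{\hat\theta}\|_2$, and Lemma 2 then bounds $h$. The relations $x_i=h_i+\alpha_{i-1}+r^{(i-1)}$ bound $x_1,\dots,x_n$ in turn, and hence $u$. The definition of $\epsilon$ bounds $\hat\xi$ or $\Omega_0$. These bounds are uniform and independent of $t_f$, so $t_f=\infty$.

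*Convergence.* Now $R$, $M$, $\dot x$, $\dot{\hat\theta}$ and $\dot\epsilon$ are bounded, and $\epsilon\in L_2$. Barbalat's lemma applied to $|\epsilon|^2$ gives $\epsilon\to0$, and the update law gives $\dot{\hat\theta}\to0$.

In (16), $R^T\tilde\theta$ has a bounded derivative, because $R$ is a smooth function of $x,\hat\theta,r,\dots,r^{(n-2)}$. The other two terms are continuous and tend to zero. Thus $\dot\epsilon$ is uniformly continuous, and its integral $\epsilon(t)-\epsilon(0)$ converges. Barbalat's lemma gives $\dot\epsilon\to0$, so $R^T\tilde\theta\to0$.

By (2), each $w_i$ is a combination of the $\varphi_j$ with bounded coefficients. Hence $W^T\tilde\theta\to0$ whether $R=W$ or $R=F$, and so $d\to0$. Apply Lemma 1 to $\pm h$ from time $T$ onward, with the constant margin $\delta_T=c^{-1}\sup_{t\ge T}|d(t)|$. It gives $\limsup_{t\to\infty}|h_i(t)|\le\ell_i\delta_T$, and $\delta_T\to0$ as $T\to\infty$.

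*Safety.* Under the hypotheses of (ii), $h(0)\ge0$, and Lemma 3 or 4 gives $\ell_1\Delta\le h_1^*$. The first component of (8) then yields (14). $\square$

**Remark 2.** We have $\ell_1=(c^n-1)/(c^{n-1}(c-1))$, read as $n$ when $c=1$. The bounds in [1] are (15) with each $\sqrt{X+Y}$ replaced by the larger $\sqrt X+\sqrt Y$. Theorem 1 therefore contains Theorems 2–4 of [1], and the full conclusion of Theorem 1 of [1] with $P=P_d$.

**Remark 3.** Step (54) in [1] relies on $A^TP+PA\le-I$, which implies (11) for the $h$-passive scheme. Our proof uses (11) only along the solution, so it covers every case in which that step is valid. One may also keep $P=P_L$ and change the $h$-passive filter matrix to $M=A_0-\sigma W^TWP_L$, since (11) then holds as well.

### 5.2 Application to Safety Filters

**Corollary 1.** *Use a plant-observer scheme, with gains and initialization as in Theorem 1(ii). For any piecewise continuous input $u\ge\bar u$, we have $h_1(t)\ge-h_1^*$ on the interval of existence. In particular, this applies to the filter $u=\max\{\bar u,u_0\}$ with a piecewise continuous nominal input $u_0$.*

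**Proof.** The plant model, and hence Lemmas 3 and 4, hold for every input. The lower bound in Lemma 2 needs only $u\ge\bar u$. $\square$

### 5.3 Failure of the Original $h$-Passive Design

**Example 1.** Consider

$$
\dot x_1=x_2+\theta,\qquad \dot x_2=u-3\theta,\qquad \theta=-1,\qquad r\equiv0,
$$

with $u=\bar u$ and

$$
c_1=c_2=\kappa_1=\tfrac12,\qquad \kappa_2=10,\qquad g_2=\tfrac52,\qquad \sigma=\gamma=2.
$$

Then $s_1=1$, $\alpha_1=-x_1-\hat\theta$, $W=[1,\,-2]$, $Q=[0,\,1]$ and $s_2=43$. Start from $x(0)=(1,0)$, $\hat\theta(0)=0$ and $\hat h(0)=h(0)=(1,1)$. Condition (4) reads $\tfrac12\ge0$, so all hypotheses of [1, Theorem 1] hold.

The matrix prescribed in [1] is $P_L$, and

$$
P_L=\begin{bmatrix}1&1\\1&3\end{bmatrix},\qquad
A^TP_L+P_LA=\begin{bmatrix}-2&-43\\-43&-256\end{bmatrix}.
$$

The second matrix is indefinite, so the inequality in Remark 3 fails. The conclusion fails too. Since $WP_L=[-1,\,-5]$, the identifier errors obey

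$$
\frac{d}{dt}\begin{bmatrix}\epsilon_1\\ \epsilon_2\\ \tilde\theta\end{bmatrix}
=\begin{bmatrix}1&11&1\\-4&-63&-2\\2&10&0\end{bmatrix}
\begin{bmatrix}\epsilon_1\\ \epsilon_2\\ \tilde\theta\end{bmatrix},
$$

with characteristic polynomial $(\lambda-1)(\lambda+1)(\lambda+62)$. The initial state $(0,0,-1)$ gives $\dot{\tilde\theta}(0)=0$ and $\ddot{\tilde\theta}(0)=18$, so

$$
\tilde\theta(t)=-\tfrac{22}{63}e^{t}-\tfrac{40}{61}e^{-t}+\tfrac{19}{3843}e^{-62t}.
$$

Substituting into $\dot h_2=-43h_2-2\tilde\theta-\dot{\tilde\theta}$ and $\dot h_1=-h_1+h_2+\tilde\theta$ gives

$$
h_2(t)=\tfrac1{42}e^t+O(1),\qquad h_1(t)=-\tfrac{41}{252}e^t+O(1).
$$

Thus $h_1(t)\to-\infty$, and both parts of [1, Theorem 1] fail for $P=P_L$.

## 6 Conclusion

A nondecreasing margin reduces the adaptive nonovershooting problem to the positivity of an unperturbed barrier chain. Together with one dissipation inequality for the identifier, this proves boundedness and tracking for all four schemes and, under the gain and initialization conditions of Theorem 1(ii), the violation bound (15). The $h$-passive scheme can diverge with its original Lyapunov matrix, and a diagonal matrix restores all of its guarantees.
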